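# BEFORE THE AVERAGE: SHORT PROOFS FOR THE CURVATURE OBJECTIVES OF COUPLED MUON UPDATES

Claude

*Autonomous unpublished manuscript*

## Abstract

When one matrix optimizer supplies the gradients received by another, the averaged force on curvature may or may not follow a scalar objective. Anonymous (2026) classified the compatible spectral functions for stable cycles and proved that Wishart fluctuations exclude an objective at every sufficiently large width. We give simpler proofs of both results at full strength. For cycles, one determinant reduces four classifications to the linear dependence of three functions. For Gaussian equilibrium, differentiating each sample gives an exact formula for the obstruction, from which a linearization recovers the original constant and error term. We also show that, with at least three rows, an objective exists only at width one.

## 1 Introduction

When Muon (Jordan et al., 2024) keeps a matrix layer in motion, the covariance of that motion becomes a gradient for the parameters that control its curvature. In *After the Fact*, Anonymous (2026) passes this gradient through a second spectral update and asks whether the averaged force is a positive multiple of a gradient. We call that paper the source.

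Its main result answers this question in two parts. For centered cycles, it classifies the compatible spectral functions, with and without decay (Theorems C.2, C.3, D.2, E.1, and E.2 there). For Gaussian equilibrium, it shows that the normalized square has an obstruction of order $1/n$ at width $n$ (Theorem K.2 there). Since no single theorem is labelled as the main one, we prove both parts. Both are statements about the averaged force. The source's separate theorems relating that force to discrete trajectories are neither used nor reproved here.

In each part, we compute the curl exactly before specializing the spectral functions or approximating the distribution. For cycles, this replaces four separate calculations and their two supporting lemmas by one identity. For Gaussian equilibrium, it removes the second order expansion of the matrix force and the estimate on the derivative of its remainder. Sections 3 and 4 describe the arguments, and Appendices A and B give complete statements and proofs. Appendix C contains an extension to every width, on which those proofs do not depend.

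## 2 Preliminaries

### 2.1 Curvature Forces

Let $C\succ0$ be a $k\times k$ curvature matrix with eigenvalues $\lambda_i$, and write $\partial_i=\partial/\partial\lambda_i$. Each force $F(C)$ below is equivariant under orthogonal conjugation, so it is diagonal, with entries $F_i(\lambda)$, whenever $C$ is diagonal.

For a centered cycle, the fast spectral function $P$ is positive and real analytic on an interval $I\subset(0,1)$, with elasticity $e=xP'/P$. A *branch* is a smooth solution $\tau>0$, $x_i\in I$ of

$$\lambda_iP(x_i)=\tau x_i,\qquad \sum_i x_i^2=1,\qquad 0<e(x_i)<1, \tag{1}$$

over an open set of curvature vectors. The slow function $Q$ is positive and real analytic on an interval containing its inputs. With slow decay $\delta\ge0$, the force is

$$F_i=Q(s_i)+\delta\lambda_i,\qquad s_i=\frac{P(x_i)^2}{\big(\sum_jP(x_j)^4\big)^{1/2}}. \tag{2}$$

A Euclidean slow update instead gives a constant positive multiple of $P(x_i)^2$.

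For Gaussian equilibrium at width $n$, the normalized square gives

$$F(C)=\mathbb E\,\frac{H^2}{\operatorname{tr}(H^2)},\qquad H=\frac1n\sum_{a=1}^n z_az_a^\top,\qquad z_a\sim N(0,C^{-1})\ \text{independently}. \tag{3}$$

### 2.2 Scalar Objectives

A force has a *scalar objective* if locally $F=b\nabla V$, with $b>0$ and $V$ smooth. In eigenvalue coordinates this reads $\omega=b\,dV$ for $\omega=\sum_iF_i\,d\lambda_i$. An objective for the matrix force in the Frobenius geometry restricts to one for $\omega$. On simple spectra the converse holds as well, because $\nabla_C\lambda_i$ is the $i$th eigenprojector.

We use the classical Frobenius theorem (Lee, 2013, Chapter 19): a smooth nowhere vanishing one-form is locally of the form $b\,dV$ with $b>0$ if and only if $\omega\wedge d\omega=0$. The coefficient of $d\lambda_i\wedge d\lambda_j\wedge d\lambda_l$ in $\omega\wedge d\omega$ is

$$T_{ijl}=\sum_{\rm cyc}F_l\,(\partial_iF_j-\partial_jF_i), \tag{4}$$

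where the sum runs over the three cyclic permutations of $(i,j,l)$.

## 3 Curvature Objectives

Every classified cycle can be written as $\lambda_i=\tau a(x_i)$ with $x$ on the unit sphere, and its force is proportional to $v(x_i)+\delta\lambda_i$. Different directions then interact only through $\tau$, so $d\omega$ is a single wedge product and $T_{ijl}$ is a $3\times3$ determinant. Its columns are the values of

$$x,\qquad a'v+\delta\tau\,aa',\qquad av'.$$

With at least four curvatures, an objective therefore exists exactly when these functions are linearly dependent for every $\tau$. Without decay, dependence is a first order linear equation whose solutions are the power and logarithmic families. For the cube root, $aa'$ equals the first column, so decay drops out of the determinant. Appendix A obtains the whole classification in this way.

## 4 Covariance Fluctuations

For diagonal $C$, the force $F_i$ in (3) is the mean of $w_i$, the fraction of $\|H\|_F^2$ carried by row $i$. Changing one curvature only rescales one row and column of a sample. With $r_i=1/\lambda_i$ and $u_{ij}=H_{ij}/\|H\|_F$, the quotient rule consequently gives

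$$T_{ijl}=\sum_{\rm cyc}(r_i-r_j)\,F_l\,\big[2\operatorname{Cov}(w_i,w_j)-\mathbb E u_{ij}^2\big] \tag{5}$$

at every width. No curvature derivative remains on the right. The bracket is already quadratic in the fluctuations, so its leading term requires only the linear parts of $w_i$ and $u_{ij}$. The cyclic sum then leaves a Vandermonde product, which is nonzero at distinct curvatures (Appendix B).

## 5 Discussion

The same differentiation shows that $F_i=-\lambda_i\partial_i\,\mathbb E\log\|H\|_F$. On diagonal matrices, the normalized square is thus an exact gradient for the metric $\sum_i d\lambda_i^2/\lambda_i$, and the factor $r_i-r_j$ in (5) records the mismatch between this metric and the Frobenius one.

We can also ask whether large width is necessary. Appendix C shows that for $k\ge3$ and every $n\ge2$, no open set of curvatures carries a scalar objective. That argument excludes objectives on neighborhoods, and it leaves open the sign of $T_{ijl}$ at a prescribed point for small $n$.

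## 6 Related Work

The model and the statements in Appendices A and B are due to Anonymous (2026), whose proofs are the only earlier ones we know. From them we retain the variation of three spectral levels against a fourth, the resulting Euler equations, and the count of third and fourth moments. A determinant also appears in their treatment of power pairs with decay, which Lemma A.1 extends to all the classified cases. Appendix C uses their normalization by $\sum_i\lambda_iF_i$ and their potential at width one. We prove each of these steps where it is needed.

Forces whose coordinates interact through one scalar have an older counterpart in demand theory, where Fally (2022), following Gorman, derives the functional forms that integrability permits. The special role of powers in Corollary A.4 parallels that of constant elasticity demand in Matsuyama & Ushchev (2017).

At width one, (3) is the spatial sign covariance matrix, for which Dürre et al. (2016) study the moments $\mathbb Ew_i$ and $\mathbb Ew_iw_j$. Our probabilistic tools are standard: pathwise differentiation (Glasserman, 2004), the delta method for moments (Oehlert, 1992), and Gaussian integration by parts (Stein, 1981). For the underlying dynamics, Cohen et al. (2024) develop averaged descriptions of oscillating optimizers, while Xie (2026) studies the mean response and stationary covariance of Muon under Gaussian noise.

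## 7 Conclusion

We have derived the classification of compatible cycles from one determinant and the Wishart obstruction from one quotient rule. Both identities are exact, and they leave only a linear differential equation and a covariance of linear forms to compute.

---

# APPENDIX

## A Joint Classification

### A.1 Three Functions

**Lemma A.1 (Determinant criterion).** *Let $a,v$ be positive and analytic on an interval $I\subset(0,\infty)$. On an open curvature set, suppose that smooth functions $\tau>0$ and $x_i\in I$ satisfy*

$$\lambda_i=\tau a(x_i),\qquad \sum_ix_i^2=1,\qquad a'(x_i)>0.$$

*Let $F_i=v(x_i)+\delta\lambda_i$ with $\delta\geq0$. Then $T_{ijl}$ is a positive multiple of*

$$\det\big[\,x,\ \ a'v+\delta\tau\,aa',\ \ av'\,\big]_{x=x_i,\,x_j,\,x_l}. \tag{6}$$

*For $k\ge4$, a scalar objective exists if and only if $\{x,a'v,av'\}$ is linearly dependent on $I$ and, when $\delta>0$, so is $\{x,aa',av'\}$.*

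*Proof.* Write $[f]=\sum_if(x_i)\,d\lambda_i/a'(x_i)$, so that $\omega=[a'v+\delta\tau aa']$. Differentiating $\lambda_i=\tau a(x_i)$ gives

$$dx_i=\frac{d\lambda_i-a(x_i)\,d\tau}{\tau a'(x_i)}.$$

Substituting this into $\sum_ix_i\,dx_i=0$ and into $d\omega=\sum_iv'(x_i)\,dx_i\wedge d\lambda_i$ yields

$$[x]=N\,d\tau,\qquad d\omega=-\tau^{-1}d\tau\wedge[av'],\qquad N=\sum_i\frac{x_ia(x_i)}{a'(x_i)}>0.$$

Hence $\omega\wedge d\omega=(\tau N)^{-1}[x]\wedge[a'v+\delta\tau aa']\wedge[av']$, which proves (6).

The determinant equals $\Delta_0+\delta\tau\Delta_1$, where $\Delta_0$ and $\Delta_1$ are the determinants of the two stated triples. The dependence conditions make it vanish, and the Frobenius theorem then supplies an objective.

Conversely, suppose it vanishes on an open curvature set. The map $\lambda\mapsto(\tau,x)$ into $(0,\infty)\times\mathbb S^{k-1}$ has a smooth left inverse and both spaces have dimension $k$, so this map is open. Since $k\ge4$, the values $(\tau,x_1,x_2,x_3)$ fill an open subset of $\mathbb R^4$. By analyticity, $\Delta_0$ and $\delta\Delta_1$ vanish on all of $I^3$. When the determinant of three functions vanishes at every triple of points, their value vectors fail to span $\mathbb R^3$, so the functions are dependent. □

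For real $h$, let $\mathcal E_h$ denote the family

$$c_1x^\nu+c_2x^h\quad(\nu\ne h),\qquad\text{or}\qquad x^h(c_1+c_2\log x).$$

**Lemma A.2 (Euler equation).** *For smooth $Y$, the functions $x^h,Y,xY'$ are linearly dependent on $I$ if and only if $Y\in\mathcal E_h$.*

*Proof.* A relation that omits $xY'$ makes $Y$ a multiple of $x^h$. Every other relation has the form $xY'=\nu Y+cx^h$, or $(x^{-\nu}Y)'=cx^{h-\nu-1}$. As $\nu$ and $c$ vary, the solutions are exactly $\mathcal E_h$. □

### A.2 Compatible Pairs

For a fast power $P(x)=cx^\alpha$ with $0<\alpha<1$, put $p=2\alpha/(1-\alpha)$ and $h=2-1/p$.

**Theorem A.3 (Cycle classification).** *On any branch (1), the following statements hold for the force (2).*

1. *Let $k\ge4$, $\delta=0$, and $Q(s)=s^\kappa$ with $\kappa>0$. For $\kappa\neq1/2$, a scalar objective exists exactly when $P^{2\kappa-1}\in\mathcal E_1$. For $\kappa=1/2$, it exists exactly when $P(x)=cx^Ae^{Bx}$. The Euclidean slow update has the same class as $\kappa=1$.*
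2. *Let $k\ge4$, $\delta=0$, and let $P$ be a power. An objective exists exactly when $Q\in\mathcal E_h$. For $Q(s)=s^\kappa$ with $\kappa>0$, one is $V=(1+\kappa p)^{-1}\log\sum_i\lambda_i^{1+\kappa p}$.*
3. *Let $k\ge4$ and let $P$ be a power. The covariance $\operatorname{diag}(P(x_i)^2)$ is proportional to $C$ throughout the branch exactly when $\alpha=1/3$. At this exponent and for every $\delta\ge0$, an objective exists exactly when $Q\in\mathcal E_1$, and the full matrix force then has one as well.*
4. *Let $k\ge3$, $\delta>0$, let $P$ be a power, and let $Q(s)=s^\kappa$ with $\kappa>0$. An objective exists exactly when $p=1$, $\kappa p=1$, or $\kappa p=2p-1$.*

*Proof.* (1) A common positive factor does not affect the existence of an objective, so we apply Lemma A.1 with $a=x/P$ and $v=P^{2\kappa}$. Here $a'=(1-e)/P$ is positive at each $x_i$. With $m=2\kappa-1$,

$$a'v=(1-e)P^m,\qquad av'=2\kappa\,eP^m,$$

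so the criterion is dependence of $\{x,P^m,eP^m\}$. For $m\ne0$, we have $x(P^m)'=meP^m$ and Lemma A.2 applies. For $m=0$, dependence means $e=A+Bx$, which integrates to $P=cx^Ae^{Bx}$.

In the remaining parts, (1) gives $P(x_i)^2\propto\lambda_i^p$. Therefore

$$\lambda_i=\theta s_i^{1/p},\qquad \sum_is_i^2=1,\qquad \theta=\Big(\sum_i\lambda_i^{2p}\Big)^{1/(2p)}.$$

We apply Lemma A.1 in the variables $(\theta,s)$, with $a=s^{1/p}$ and $v=Q$. After each row is divided by $s^{1/p-1}$ and the middle column is multiplied by $p$, the determinant becomes

$$\det\big[\,s^h,\ \ Q+\delta\theta s^{1/p},\ \ sQ'\,\big]. \tag{7}$$

(2) At $\delta=0$, Lemma A.2 gives $Q\in\mathcal E_h$. For $Q=s^\kappa$, both $F_i$ and $\partial_iV$ are proportional to $\lambda_i^{\kappa p}$.

(3) Proportionality of $(\lambda_i^p)$ and $(\lambda_i)$ on an open set means $p=1$, or $\alpha=1/3$. Then $h=1/p=1$, so the decay term in (7) is a multiple of the first column and the class remains $\mathcal E_1$.

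The matrix force is $F=Q(C/\theta)+\delta C$ with $\theta=\|C\|_F$. For the two forms of $Q$, respectively,

$$\theta^\nu F=c_1C^\nu+(c_2\theta^{\nu-1}+\delta\theta^\nu)C,\qquad \theta F=c_2C\log C+(c_1-c_2\log\theta+\delta\theta)C.$$

Each right side has the form $f'(C)+g'(\theta)C/\theta$, which is the gradient of $\operatorname{tr}f(C)+g(\theta)$.

(4) For $Q=s^\kappa$, (7) equals $\delta\theta\kappa\det[s^h,s^{1/p},s^\kappa]$. It vanishes identically when two exponents agree, and these coincidences are the three listed cases. Otherwise, a nontrivial combination of the three powers has at most two positive zeros, as we see by dividing by one power and applying Rolle's theorem. The determinant is then nonzero at any three distinct curvatures, which occur in every open set. □

**Corollary A.4 (Power compatibility).** *Let $k\geq 4$. Without decay, $P$ is compatible with both $\kappa=1$ and $\kappa=1/2$ exactly when it is a power, and it is then compatible with every $\kappa>0$. With positive decay, the cube root is the only fast power compatible with every $\kappa>0$.*

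*Proof.* Compatibility with both exponents gives $P=cx^Ae^{Bx}$ and $xP'-\nu P=c'x$. Thus $(A-\nu+Bx)x^{A-1}e^{Bx}$ is constant on $I$, and by analyticity on $(0,\infty)$. Letting $x\to\infty$ forces $B=0$. The remaining claims follow from parts (2) and (4). □

## B Wishart Fields

Let $k\ge3$, and let $F$ be the force (3). For diagonal $C$, put

$$r_i=1/\lambda_i,\qquad S_m=\sum_ir_i^m,\qquad \pi_i=r_i^2/S_2.$$

With a standard Gaussian $k\times n$ matrix $G$ and $W=GG^\top/n$, we realize the sample at every curvature as $H_{ij}=\sqrt{r_ir_j}\,W_{ij}$. Then

$$u_{ij}=\frac{H_{ij}}{\|H\|_F},\qquad w_i=\sum_ju_{ij}^2,\qquad F_i=\mathbb Ew_i.$$

### B.1 Exact Response

**Lemma B.1 (Covariance identity).** *Equation (5) holds for every $n\ge1$ and all distinct $i,j,l$.*

*Proof.* At fixed $W$, the operator $-\lambda_j\partial_j=r_j\,\partial/\partial r_j$ multiplies $H_{ab}^2$ by $\mathbf 1_{a=j}+\mathbf 1_{b=j}$, and hence multiplies $\|H\|_F^2$ by $2w_j$. The quotient rule gives

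$$-\lambda_j\partial_j(u_{ab}^2)=(\mathbf 1_{a=j}+\mathbf 1_{b=j}-2w_j)\,u_{ab}^2.$$

All derivatives in $\log\lambda$ are therefore polynomials in the bounded variables $u_{ab}^2$, so we may differentiate under the expectation. Taking $a=i\ne j$ and summing over $b$ gives

$$\partial_jF_i=r_j\,\mathbb E\big[2w_iw_j-u_{ij}^2\big].$$

The expectation is symmetric in $i$ and $j$, so (4) becomes

$$T_{ijl}=\sum_{\rm cyc}(r_i-r_j)\,F_l\,\mathbb E\big[2w_iw_j-u_{ij}^2\big].$$

Subtracting $2F_iF_jF_l\sum_{\rm cyc}(r_i-r_j)=0$ gives (5). □

### B.2 Curvature Obstruction

**Theorem B.2 (Finite width obstruction).** *Uniformly on compact sets of positive curvatures,*

$$T_{ijl}=\frac{16\,r_i^2r_j^2r_l^2\,(r_i-r_j)(r_i-r_l)(r_j-r_l)}{nS_2^4}+O(n^{-2}). \tag{8}$$

*Equivalently,*

$$\omega\wedge d\omega=\frac{8}{nS_2^4}\,dS_1\wedge dS_2\wedge d(S_3/3)+O(n^{-2}). \tag{9}$$

*For $k=4$ and $C=\operatorname{diag}(1,2,3,4)$, this gives $T_{123}=\frac{10616832}{1766100625}\,n^{-1}+O(n^{-2})$. There are an integer $n_0$ and a neighborhood of this matrix in the positive definite cone on which, for every $n\ge n_0$, the Frobenius obstruction is nonzero and $F$ has no local representation $b\nabla_CV$ with $b>0$.*

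*Proof.* We evaluate (5) by the delta method. The matrix $\Gamma=W-I$ is an average of $n$ independent copies of a centered matrix with finite moments. Its entries therefore have mean zero, second moments $O(n^{-1})$, and mixed third and fourth moments $O(n^{-2})$.

A bounded function of $W$ that is smooth on $\|\Gamma\|_F\le1/2$ differs from its Taylor polynomial of degree $d$ at $I$ by $O(\|\Gamma\|_F^{d+1})$ for all $W$. This follows from Taylor's theorem inside that ball and from boundedness outside it. Let $f,g$ be any of the functions $w_i,u_{ij}$, with linear Taylor terms $\dot f,\dot g$. Taking $d=1$ for $f$ and $d=3$ for $(f-f(I))(g-g(I))$ gives, uniformly for $r$ in a compact set,

$$\mathbb Ef=f(I)+O(n^{-1}),\qquad \mathbb E\big[(f-f(I))(g-g(I))\big]=\mathbb E[\dot f\dot g]+O(n^{-2}).$$

In particular, $\operatorname{Cov}(f,g)=\mathbb E[\dot f\dot g]+O(n^{-2})$.

For $i\ne j$, we have $w_i(I)=\pi_i$, $u_{ij}(I)=0$, and

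$$\dot w_i=2\pi_i\Big(\Gamma_{ii}-\sum_a\pi_a\Gamma_{aa}\Big),\qquad \dot u_{ij}=\sqrt{r_ir_j/S_2}\;\Gamma_{ij}.$$

The $\Gamma_{aa}$ are independent with variance $2/n$, while $\mathbb E\Gamma_{ij}^2=1/n$. Up to $O(n^{-2})$, it follows that

$$\operatorname{Cov}(w_i,w_j)=\frac{8\pi_i\pi_j}{n}\Big(\sum_a\pi_a^2-\pi_i-\pi_j\Big),\qquad \mathbb Eu_{ij}^2=\frac{r_ir_j}{nS_2}.$$

We insert these values and $F_l=\pi_l+O(n^{-1})$ into (5), using

$$\sum_{\rm cyc}(r_i-r_j)=\sum_{\rm cyc}(r_i-r_j)r_l=0,\qquad \sum_{\rm cyc}(r_i-r_j)r_l^2=(r_i-r_j)(r_i-r_l)(r_j-r_l).$$

The terms from $\mathbb Eu_{ij}^2$ cancel, because $\pi_lr_ir_j$ is $r_l$ times a symmetric factor. In the covariance terms, $\sum_a\pi_a^2-\pi_i-\pi_j$ is $\pi_l$ plus a symmetric quantity, whose contribution also cancels. What remains is

$$T_{ijl}=\frac{16\pi_i\pi_j\pi_l}{n}\sum_{\rm cyc}(r_i-r_j)\pi_l+O(n^{-2}),$$

which is (8). Since $dS_m=-m\sum_ir_i^{m+1}d\lambda_i$, the Vandermonde determinant turns (8) into (9).

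At $r=(1,\tfrac12,\tfrac13,\tfrac14)$, the leading coefficient of $T_{123}$ is $\frac{2}{81}\big(\frac{144}{205}\big)^4$, which is the stated fraction. By uniformity, $T_{123}>0$ on one fixed diagonal neighborhood for all $n\geq n_0$. The form $\omega$ is the restriction of $\Omega=\operatorname{tr}(F\,dC)$, and $\Omega$ is invariant under orthogonal conjugation. Hence $\Omega\wedge d\Omega\ne0$ on all conjugates of that neighborhood, which form an open subset of the cone. A form $b\,dV$ would have $\Omega\wedge d\Omega=0$. □

## C Every Width

**Theorem C.1 (Exact width threshold).** *Let $k\ge3$. The force (3) has a scalar objective on some nonempty open set of positive definite matrices if and only if $n=1$.*

*Proof.* For $n=1$, put

$$Z(C)=\int_{\mathbb R^k} e^{-z^\top Cz/2}\,dz,\qquad J(C)=\int_{\mathbb R^k}\|z\|^{-2}e^{-z^\top Cz/2}\,dz.$$

Both are finite because $k\ge3$, and $F=\mathbb E[zz^\top/\|z\|^2]=(2/Z)\nabla_C(-J)$.

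Now let $n\ge2$, and suppose an objective exists on an open set. Since (3) is scale invariant, we drop the factor $1/n$ from $H$ and $W$.

*A closed form.* After conjugation, every $T_{ijl}$ vanishes on an open set of diagonal curvatures. The Gaussian density expresses $F_i$ as $\prod_a\lambda_a^{n/2}$ times the integral of a bounded function against $\exp(-\sum_a\lambda_a\|y_a\|^2/2)$, with $y_a\in\mathbb R^n$. Thus $F_i$ is analytic, and every $T_{ijl}$ vanishes on the whole positive orthant.

Put $L=\sum_a\lambda_aF_a>0$. Homogeneity gives $\sum_l\lambda_l\partial_lF_i=0$, while $\sum_l\lambda_l\partial_iF_l=\partial_iL-F_i$. Substitution into (4) yields

$$0=\sum_l\lambda_lT_{12l}=L^2\big[\partial_1(F_2/L)-\partial_2(F_1/L)\big].$$

With $\sigma_i=\lambda_iF_i/L\in[0,1]$, the form $\sigma_1\,d\log\lambda_1+\sigma_2\,d\log\lambda_2$ therefore integrates to zero around every polygon in the $(\log\lambda_1,\log\lambda_2)$ plane, for any fixed $\lambda_3,\dots,\lambda_k$.

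*Reduction to two rows.* Let $K$ be the leading $2\times2$ block of $H$, let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$, and define

$$\ell=\mathbb E\frac{\operatorname{tr}(\Lambda K^2)}{\operatorname{tr}(K^2)},\qquad g=\mathbb E\frac{\operatorname{tr}K}{\operatorname{tr}(K^2)},\qquad q=\mathbb E\frac{\det K\,\operatorname{tr}K}{[\operatorname{tr}(K^2)]^2}.$$

These are finite because $\mathbb E[1/\chi^2_{2n}]<\infty$, and positive because $\det K>0$ almost surely.

Send $\lambda_3=\dots=\lambda_k$ to infinity. For $i=1,2$, bounded convergence gives $F_i\to\mathbb E[(K^2)_{ii}/\operatorname{tr}(K^2)]$. For $a\ge3$,

$$\lambda_aw_a\to\frac{r_1W_{1a}^2+r_2W_{2a}^2}{\operatorname{tr}(K^2)},\qquad \lambda_aw_a\le\frac{W_{aa}\operatorname{tr}H}{\operatorname{tr}(H^2)}\le\frac{kW_{aa}}{\operatorname{tr}K}.$$

The bound is integrable since $W_{aa}$ is independent of $K$. Given the first two rows of $G$, the mean of $W_{ia}^2$ is $W_{ii}$, so $\lambda_aF_a\to g$.

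The limits of $\sigma_1$ and $\sigma_2$ consequently depend only on $\lambda_1/\lambda_2$, and their sum is $\ell/(\ell+(k-2)g)$. By bounded convergence, the limiting form still integrates to zero around any parallelogram with two sides parallel to $(1,1)$. The other two sides cancel by translation invariance, so this sum takes the same value on the first two sides. Hence $\ell/g$ is constant.

*Integration by parts.* Write $K=YY^\top$ with $Y\in\mathbb R^{2\times n}$, and put $U=KY/\operatorname{tr}(K^2)$. Gaussian integration by parts gives $\ell=\mathbb E\langle\Lambda Y,U\rangle=\mathbb E\operatorname{div}U$. The origin contributes no boundary term, because $U$ has degree $-1$ in dimension $2n\ge4$. Direct differentiation gives $\operatorname{div}(KY)=(n+3)\operatorname{tr}K$ and $\nabla_Y\operatorname{tr}(K^2)=4KY$, so

$$\operatorname{div}U=(n+3)\frac{\operatorname{tr}K}{\operatorname{tr}(K^2)}-4\frac{\operatorname{tr}(K^3)}{[\operatorname{tr}(K^2)]^2}.$$

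For a $2\times2$ matrix, $\operatorname{tr}(K^3)=\operatorname{tr}K\,[\operatorname{tr}(K^2)-\det K]$. Thus $\ell=(n-1)g+4q$, and $q/g$ is a positive constant.

*The contradiction.* Set $r_1=1$ and $r_2=t$, so that $K_{11}=X$ and $K_{22}=tX'$ for independent $\chi_n^2$ variables $X,X'$. Since $\det K\le tXX'$ and $\frac12(\operatorname{tr}K)^2\le\operatorname{tr}(K^2)\le(\operatorname{tr}K)^2$,

$$q\le4\,\mathbb E\frac{tXX'}{(X+tX')^3},\qquad g\ge\mathbb E\frac1{X+tX'}.$$

As $t\downarrow0$, the lower bound for $g$ increases to $\mathbb E[1/X]$. For $n\ge3$, the first integrand is dominated by the integrable variable $1/X$, so $q\to0$. For $n=2$, the density of $X$ is at most $1/2$ and $\int_0^\infty xy(x+y)^{-3}dx=1/2$ for every $y>0$, so $q\le1$, while $\mathbb E[1/X]=\infty$. In both cases $q/g\to0$, which contradicts its being a positive constant. □
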